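# Finding a Planted Clique with Stochastic Steep Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic Steep Descent (SSD) was introduced by Jagota as a randomized approximation to steepest descent in the Hopfield-clique Network. It switches a unit with probability proportional to a function $\delta$ of the resulting energy decrease. We ask how steep $\delta$ must be for SSD, started with all units ON, to find a $k$-clique planted in an $N$-vertex random graph of fixed density $p$. Steepest descent is known to succeed when $k$ is a large multiple of $\sqrt N$. We prove that Jagota's linear $\delta$ has a sharp threshold at $k=N/\ln N$, and that polynomially many runs still fail for $\sqrt N\le k\le N^{1-\epsilon}$. For $\delta(y)=y\exp(\lambda y^\alpha)$ with fixed $\lambda>0$ and $0<\alpha<\frac12$, there is a sharp threshold at an explicit multiple of $N^{1-\alpha}$. For $\alpha\ge\frac12$, a large multiple of $\sqrt N$ suffices, with probability arbitrarily close to 1.

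## 1 Cliques and Planted Cliques

A *clique* of a graph is a set of pairwise adjacent vertices. Fix $0<p<1$ and put $q=1-p$. The **planted graph** $G$ has a set $V$ of $N$ vertices and a distinguished subset $P$ of size $k$. All pairs inside $P$ are edges, and every other pair is an edge independently with probability $p$. The vertices of $P$ are **planted** and the others are **ordinary**. An algorithm **recovers** the clique if its output is exactly $P$.

Jagota [6] searched for large cliques with a Hopfield network whose stable states are the maximal cliques. One of his dynamics, steepest descent (SD), always makes the switch that lowers the energy most. Another, stochastic steep descent (SSD), picks an energy-lowering switch at random and favors the steeper ones through a *selection function* $\delta$. He chose $\delta$ linear so that SSD would imitate SD. Repeated SSD from the all-ON state was one of the two best methods in his experiments.

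The topic of this paper is how the smallest planted clique that SSD can recover depends on $\delta$. We find the following.

1. The linear rule is far weaker than SD. Its threshold is $N/\ln N$, whatever the value of $p$. Polynomially many runs do not lower the exponent of $N$.

2. For a family of steeper rules there is a sharp threshold, asymptotic to an explicit constant times $N/\ln\delta(qN)$. Every exponent of $N$ strictly between $\frac12$ and $1$ occurs.

3. Once $\ln\delta(y)$ has slope at least a constant times $y^{-1/2}$, SSD succeeds at the order $\sqrt N$, as SD does.

The earlier work closest to ours concerns $p=\frac12$. Sorting by degree finds planted cliques of size $C\sqrt{N\ln N}$ [9], and spectral methods reach $C\sqrt N$ [1]. For improvements of the constant see [3, 10]. Jerrum [7] showed that the Metropolis process on cliques can fail below $\sqrt N$. Chen, Mossel and Zadik [2] extended the failure to $k\le N^{1-\epsilon}$, including from the empty initial state.

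Feige and Ron [4] reached $C\sqrt N$ with an algorithm whose first phase is that of SD from the all-ON state. Gheissari, Jagannath and Xu [5] proved the same for gradient descent on the network's energy with a fixed penalty, and for a Gibbs sampler at inverse temperature $C\ln N$. They identified the all-ON start as crucial. Our results show that this start is not enough, and measure the steepness that must accompany it. We know of no earlier threshold for SSD, or for the closely related random-edge version of Pitt's vertex cover algorithm [11].

## 2 Hopfield-clique Network

The network has one binary unit for each vertex. Adjacent units are joined by weight $1$ and non-adjacent units by weight $\rho$. Each unit has bias $w_0$. Throughout, $\rho<-2N$ and $0<w_0<1$. The state $S$ is the set of ON units.

Suppose $u$ has $d(u)$ neighbors and $y(u)$ non-neighbors in $S\setminus\{u\}$. Its input is
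$$n_u=d(u)+\rho\,y(u)+w_0 .$$
A unit is **eligible** if switching it lowers the energy, and the decrease is then $|n_u|$. An ON unit is eligible exactly when $y(u)\ge1$, and an OFF unit exactly when $y(u)=0$. We measure the decrease in units of $|\rho|$ and call $g(u)=|n_u|/|\rho|$ the **gain**. For a nonempty state,
$$y(u)-\tfrac12<g(u)<y(u)\ \text{ for a switch OFF},\qquad g(u)\le |S|/N\ \text{ for a switch ON}. \tag{1}$$
All switches ON from a given state have the same gain.

Every run in this paper starts from $S=V$. A unit is **original** until it first switches OFF.

**Lemma 1** ([6]) *A unit that switches ON remains adjacent to every other ON unit, and never switches OFF again.*

Proof: It is adjacent to all ON units when it switches, and none of its non-neighbors can switch ON while it is ON. $\Box$

So a run makes at most $2N$ switches and ends at a maximal clique, its **output**. Let $A$ and $B$ be the current sets of planted and ordinary original units, with sizes $a$ and $b$. Write $y_A(u)$ and $y_B(u)$ for the numbers of non-neighbors of $u$ in them. By Lemma 1,
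$$y(i)=y_B(i)\quad(i\in A),\qquad y(j)=y_A(j)+y_B(j)\quad(j\in B). \tag{2}$$

## 3 Stochastic Steep Descent

### 3.1 Selection Functions and Thresholds

Give each eligible unit the **weight** $\delta(g(u))$, where $\delta$ is a positive function on $(0,\infty)$. Give every other unit weight $0$.

---

1. $S\leftarrow V$;
2. <u>while</u> some unit is eligible <u>do</u>
   (a) Pick a unit with probability proportional to its weight;
   (b) Switch it;
3. <u>end</u>

SSD with selection function $\delta$

---

Jagota's rule is $\delta(y)=y$. We study two families, with all parameters fixed as $N\to\infty$ and with $\beta\ge1$.

| Family | $\delta(y)$ | Threshold $k^*$ |
|---|---|---|
| power | $y^\beta$ | $\dfrac{N}{\beta\ln N}$ |
| stretched exponential ($\lambda>0$, $0<\alpha<\frac12$) | $y^\beta e^{\lambda y^\alpha}$ | $\dfrac{\ln\frac1{1-\alpha}}{\alpha\lambda q^{\alpha}}\,N^{1-\alpha}$ |

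For the power family put $\alpha=\lambda=0$. Then in both cases
$$k^*\sim \frac{-\ln(1-\alpha)}{\alpha}\cdot\frac{N}{\ln\delta(qN)},$$
where the first factor is read as $1$ at $\alpha=0$. Probabilities refer to both the graph and the run, and "whp" means with probability tending to 1.

**Theorem 1** *Let $\delta$ belong to either family, and fix $0<\epsilon<1$.*

*(a) If $k\ge(1+\epsilon)k^*$, then SSD recovers $P$ whp.*

*(b) If $\sqrt N\le k\le(1-\epsilon)k^*$, then the output has size $o(k)$ whp. For the stretched exponential family it has size $O(\ln^3N)$ whp.*

**Theorem 2** *Let $\delta(y)=y^\beta$ with $\beta\ge1$. Suppose $k\ge\sqrt N$ and $\ln(N/k)/\sqrt{\ln N}\to\infty$. For every fixed $\gamma$, the best of $N^\gamma$ runs on the same graph has size $o(k)$ whp.*

**Theorem 3** *Fix a selection function with $\delta'(y)/\delta(y)\ge\lambda_0/\sqrt y$ for all $y\ge\frac12$, where $\lambda_0>0$. For every $\epsilon>0$ there is a $K$ such that, for large $N$ and $k\ge K\sqrt N$, SSD recovers $P$ with probability at least $1-\epsilon$.*

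Theorem 3 covers $y^\beta e^{\lambda y^\alpha}$ for all $\alpha\ge\frac12$. It also covers the Gibbs weights $e^{\lambda y}$ at every fixed temperature. The authors of [5] expect their sampler to succeed at a sufficiently low constant temperature. Theorem 3 is an analogue of that statement but does not settle it, since their sampler has a fixed penalty and also makes uphill moves.

**Where the thresholds come from.** Put $\mu=\beta$ for the power family and $\mu=\alpha\lambda$ for the other. The function $\ell=\delta'/\delta$ is decreasing, and
$$\ell(y)\ge\mu y^{\alpha-1},\qquad \ell(y)\sim\mu y^{\alpha-1}\quad(y\to\infty). \tag{3}$$

The following heuristic guides the proofs. An ordinary unit has about $qa$ more non-neighbors than a planted one. Planted units therefore switch OFF at about $e^{-x}$ times the ordinary rate, where $x=qa\,\ell(qb)$. If $b=Ne^{-t}$, this gives
$$x'=x\,(1-\alpha-e^{-x}).$$
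For $\alpha>0$ there is an unstable fixed point $x^*=\ln\frac1{1-\alpha}$, and $k^*$ is the value of $k$ that starts there. For $\alpha=0$ and small $x$ the equation is $x'\approx x^2$. Then $x$ becomes large at time about $N/(\beta k)$, which must come before the ordinary units run out at time $\ln N$.

The obstacle to a proof is that $A$ and $B$ are selected using the edges. The next subsection removes it.

### 3.2 Degrees During a Run

The following lemma holds for every $\delta$. It combines the exchange of neighbors between two vertices, known as a "trade" [13], with predictable sampling from an exchangeable sequence [8].

**Lemma 2** *Fix distinct vertices $i,j$ and numbers $M\ge1$, $z>0$. With probability at least $1-2e^{-z^2/(2M)}$, there is no step at which $i$ and $j$ are both original, $b\le M$, and $|y_B(i)-y_B(j)|\ge z+1$.*

Proof: Let $D$ be the set of ordinary vertices, other than $i$ and $j$, that are adjacent to exactly one of $i,j$. Give $v\in D$ the sign $+1$ if it is adjacent to $j$, and $-1$ otherwise. Condition on $D$ and on all pairs except those between $\{i,j\}$ and $D$. The signs are then independent and uniform.

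Reveal the sum of the signs at the start, and reveal the sign of $v$ when $v$ switches OFF. While $i$ and $j$ are both original, this information determines every input, for the following reasons.

- A vertex of $D$ receives one weight $1$ and one weight $\rho$ from $\{i,j\}$, whatever its sign. In particular it cannot switch back ON.
- The inputs of $i$ and $j$ involve the signs only through their sum over $D\cap B$.
- No other input involves the signs.

When $i$ or $j$ switches OFF, or the run ends, reveal the remaining signs in a fixed order.

By induction, given what has been revealed, the unrevealed signs are uniformly arranged subject to their sum. The signs in order of revelation therefore have the same law as the signs in a fixed order, so they are independent and uniform. Read backwards, their partial sums form a simple random walk.

While $i$ and $j$ are original, $y_B(i)-y_B(j)$ differs by at most $1$ from the position of this walk after $|D\cap B|\le b$ steps. Hoeffding's maximal inequality completes the proof. $\Box$

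**Lemma 3** *For every $\gamma$ there is a $C$ such that, with probability $1-O(N^{-\gamma})$, at every step every original unit $u$ satisfies*
$$|y_B(u)-qb|\le C\sqrt{b\ln N}.$$

Proof: Apply Lemma 2 to all pairs and all integers $M\le N$, with $z$ a large multiple of $\sqrt{M\ln N}$. This gives $|y_B(u)-y_B(j)|=O(\sqrt{b\ln N})$ for all original $u$ and all $j\in B$.

By Hoeffding's inequality and a union bound, for every $b$, every set of $b$ ordinary vertices spans $q\binom b2+O(b^{3/2}\sqrt{\ln N})$ non-edges. Hence the average of $y_B(j)$ over $B$ is $qb+O(\sqrt{b\ln N})$. Both statements fail with probability $O(N^{-\gamma})$ if the constants are large. $\Box$

### 3.3 Continuous Time

Let $W$ be the average weight of the units in $B$. While $B$ is nonempty and $W>0$, let each unit switch at rate equal to its weight divided by $W$. Afterwards, finish the run in discrete time. The sequence of switches is still that of SSD, and $b$ now decreases at rate exactly $b$.

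We realize this process with exponential thresholds, in the manner of Sellke [12].

- Take $N-k$ independent $\mathrm{Exp}(1)$ *lifetimes*. When one expires, a unit of $B$, chosen in proportion to its weight, switches OFF.
- Give each planted unit $i$ an independent $\mathrm{Exp}(1)$ threshold $\xi_i$. Let $\kappa_i(t)$ be its rate while it is original, and $0$ afterwards. It switches OFF when $\Lambda_i(t)=\int_0^t\kappa_i$ reaches $\xi_i$.
- Run the switches ON by independent clocks.

The lifetimes, the thresholds and $G$ are independent.

We use the Chernoff bound in the following form. For a binomial variable $Z$ with mean $m$, and for $\eta,u>0$,
$$\Pr[\,|Z-m|\ge\eta m+u\,]\le2e^{-c_\eta u}, \tag{4}$$
where $c_\eta>0$ depends only on $\eta$.

**Lemma 4** *Fix $\gamma$ and $0<\eta\le\frac1{20}$. There is a $C$ such that, with probability $1-O(N^{-\gamma})$, for all $t\ge0$ each of the following counts is within $\eta m+C\ln N$ of its mean $m$:*

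- *the number of lifetimes exceeding $t$, with $m=(N-k)e^{-t}$;*
- *the number of $i\in P$ with $\xi_i>t$, with $m=ke^{-t}$;*
- *for each ordinary $j$, the number of $i\in P$ not adjacent to $j$ with $\xi_i>t$, with $m=qke^{-t}$.*

Proof: Each count is binomial and decreasing in $t$. Apply (4), with $\eta/3$, at the multiples of $\eta/4$ up to $\ln N+1$. Use monotonicity between and beyond these points. $\Box$

Call a run **regular** if the conclusions of Lemmas 3 and 4 hold. We compare regular runs with a deterministic trajectory. Given a number $k'>0$ and a nondecreasing $C^1$ function $H$ with $H(0)=0$, put
$$\bar a=k'e^{-H(t)},\qquad \bar b=Ne^{-t},\qquad r=\bar a/\bar b,\qquad x=\mu q^\alpha\,\bar a\,\bar b^{\,\alpha-1}.$$
Define $t_f$ by $\bar b(t_f)=\ln N\sqrt{\ln\ln N}$.

**Lemma 5** *Let $\delta$ belong to either family. There is a constant $C_1$ such that the following hold for regular runs and large $N$.*

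*(a) Let $k\ge k'$ and fix $c>0$. Suppose that on $[0,T]$,*
$$\bar a\ge N^{c}\big(1+\sqrt{\bar b}\,\big)\qquad\text{and}\qquad H'>\exp\!\big(-(1-4\eta)\,x\,(1+r)^{\alpha-1}\big). \tag{5}$$
*Then every ordinary vertex has a non-neighbor in $A$ up to and including time $T$, or the time at which $b=0$ if that is earlier.*

*(b) Let $k\le k'=o(N)$ and $T\le t_f$. Suppose that on $[0,T]$,*
$$H'<\exp\!\big(-(1+5\eta)\,x-C_1\bar b^{\,\alpha-1/2}\sqrt{\ln N}\big). \tag{6}$$
*Then at every time $t\le T$, every $i\in A$ has $\xi_i>H(t)$.*

Proof: (a) Suppose that $\Lambda_i(t)\le H(t)$ for all planted $i$ at some time $t\le T$. Then every $i$ with $\xi_i>H(t)$ is in $A$. By Lemma 4, every ordinary $j$ has $y_A(j)\ge(1-2\eta)q\bar a$. In particular $W>0$ if $b\ge1$.

The first condition in (5) makes the error in Lemma 3 of size $o(\bar a)$. By (1) and (2), for every eligible $i\in A$ and every $j\in B$,
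$$g(j)-g(i)\ge\Delta:=(1-3\eta)q\bar a,\qquad g(i)\le Y:=(1+\eta)q\bar b+\eta q\bar a .$$
Since $\ell$ is decreasing, $\kappa_i\le e^{-\Delta\,\ell(Y+\Delta)}$. Also $Y+\Delta\le(1+\eta)q(\bar b+\bar a)$. Now (3) and (5) give $\kappa_i(t)<H'(t)$.

The rates are constant between switches, and $H'$ is continuous. So the inequalities $\Lambda_i\le H$ persist for a short time after $t$. They hold at time $0$ and pass to limits, so they hold throughout.

(b) For $t\le t_f$ we have $\ln N=o(\bar b)$. Lemmas 3 and 4 show that every original unit has gain at least $Y:=(1-3\eta)q\bar b$, and so $W>0$.

Suppose that $\Lambda_i(t)\ge H(t)$ for all $i\in A$. Then these units have $\xi_i>H(t)$, so $y_A(j)\le(1+\eta)q\bar a+C\ln N$ for all $j\in B$. Hence, for $i\in A$ and $j\in B$,
$$g(j)-g(i)\le\Delta:=(1+\eta)q\bar a+O\big(\sqrt{\bar b\ln N}\,\big).$$
It follows that $\kappa_i\ge e^{-\Delta\,\ell(Y)}$. By (3) and (6), with $C_1$ large enough, $\kappa_i(t)>H'(t)$. The inequalities $\Lambda_i\ge H$ for $i\in A$ therefore persist, as in (a). $\Box$

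## 4 Analysis of SSD

Below, $\zeta>0$ is a constant that is small in terms of $\epsilon$ and $\delta$, and $\eta>0$ is small in terms of $\zeta$.

### 4.1 Above the Threshold

**Proof of Theorem 1(a).** Take $k'=(1+\epsilon)k^*$ and $T=\ln N+\ln\ln N$. All lifetimes expire before $T$ with probability at least $1-1/\ln N$.

It is enough to find an $H$ satisfying (5). Indeed, by Lemma 5(a), no ordinary unit then switches ON, and all of them switch OFF. At that point the state is a subset of $P$ in which every ordinary vertex has a non-neighbor. The remaining switches turn ON exactly the rest of $P$.

*Stretched exponential family.* Take $H(t)=(1-\alpha-\zeta)t$. Then $x=(1+\epsilon)x^*e^{\zeta t}$, where $x^*=\ln\frac1{1-\alpha}$.

The function $\bar a$ is decreasing, and $\bar a(T)=N^{\zeta-o(1)}$. The logarithm of $\bar a/\sqrt{\bar b}$ is linear in $t$. This ratio has order $N^{1/2-\alpha}$ at $t=0$ and is at least $\bar a(T)$ at $t=T$. So the first condition in (5) holds.

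For the second condition there are two cases. If $r\le\eta$, its right side is at most $(1-\alpha)^{1+\epsilon/2}$, which is less than $1-\alpha-\zeta$. If $r>\eta$, then
$$x(1+r)^{\alpha-1}=\mu q^\alpha\,\bar a^{\alpha}\Big(\frac r{1+r}\Big)^{1-\alpha}\to\infty,$$
and the right side tends to $0$.

*Power family.* Here $x=\beta r$. Choose $\zeta$ with $(1+\epsilon)(1-\zeta)^2\ge1$, and take $\eta<\zeta/4$. Choose a constant $r_0\in(0,1/\beta)$ so small that
$$\exp\Big(-(1-4\eta)\frac{\beta r}{1+r}\Big)<1-(1-\zeta)\beta\min(r,r_0) \tag{7}$$
for $0<r\le r_0$. The left side is decreasing in $r$, so (7) holds for all $r>0$.

Define $r(t)$ by $r(0)=k'/N$ and
$$r'=(1-\zeta)\,\beta\,r\min(r,r_0),$$
and put $H=t-\ln(r/r(0))$. Then $H'$ is the right side of (7), which gives the second condition in (5).

Until $r$ reaches $r_0$, the function $1/r$ decreases at speed $(1-\zeta)\beta$. So $r$ reaches $r_0$ by time
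$$\frac{\ln N}{(1+\epsilon)(1-\zeta)}\le(1-\zeta)\ln N.$$
After that it grows exponentially at the constant rate $\zeta'=(1-\zeta)\beta r_0$. Hence on $[0,T]$,
$$\bar a\ge\bar a(T)=r(T)/\ln N\ge N^{\zeta\zeta'-o(1)},\qquad \bar a^2/\bar b=r\bar a\ge r(0)\,\bar a(T)\ge N^{\zeta\zeta'-o(1)}.$$
This gives the first condition. $\Box$

### 4.2 Below the Threshold

In this subsection and the next, $\sqrt N\le k\le k'=(1-\epsilon)k^*$. We first show that few planted units survive to time $t_f$. We then show that the switches ON do not repair the loss.

**Survival of planted units.**

**Lemma 6** *(a) For the stretched exponential family, whp $A$ is empty at time $t_f$.*

*(b) For the power family, on regular runs, $a(t_f)$ is at most a binomial variable with $k$ trials and success probability $O(\ln N\sqrt{\ln\ln N}/N)$.*

*Moreover, $a=O(\bar b)$ throughout $[0,t_f]$. This holds whp in case (a) and on all regular runs in case (b).*

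Proof: (a) Take $\zeta<\alpha$, $H(t)=(1-\alpha+\zeta)t$ and $T=(1-\zeta/2)\ln N$. On $[0,T]$ we have $x\le(1-\epsilon)x^*$ and $\bar b\ge N^{\zeta/2}$. The right side of (6) is therefore at least $(1-\alpha)^{1-\epsilon/2}-o(1)$, which exceeds $1-\alpha+\zeta$. So Lemma 5(b) applies.

Since $ke^{-H(T)}=O(N^{-\zeta/2})$, whp no threshold exceeds $H(T)$. Then $A$ is empty from time $T$ on. Before $T$ we have $r=o(1)$, and Lemma 4 gives $a=O(\bar b)$.

(b) Put $f(t)=C_1\sqrt{\ln N/\bar b}$ and $F(t)=\int_0^tf$. On $[0,t_f]$ we have $F\le2f(t_f)=o(1)$. Define $r(t)$ by $r(0)=k'/N$ and
$$r'=r\,\big((1+5\eta)\beta r+f\big).$$
Then $(e^F/r)'=-(1+5\eta)\beta e^F$. So on $[0,t_f]$,
$$\frac{e^F}{r}\ge\frac{\beta\ln N}{1-\epsilon}-(1+5\eta+o(1))\,\beta\ln N\ge\frac\epsilon2\,\beta\ln N .$$
Thus the solution exists on this interval, and $r=O(1/\ln N)$.

Put $H=t-\ln(r/r(0))$. Its derivative $1-(1+5\eta)\beta r-f$ is positive, and it satisfies (6) because $1-u<e^{-u}$ for $u>0$. By Lemma 5(b), $a(t_f)$ is at most the number of thresholds exceeding $H(t_f)$. Each threshold does so independently, with probability
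$$e^{-H(t_f)}=r\bar b/k'=O\big(\bar b(t_f)/N\big).$$
The bound $a=O(\bar b)$ again follows from Lemma 4. $\Box$

**Common neighbors.** Call $G$ **typical** if the following holds for every set $R$ of at most $2\log_{1/p}N$ vertices, $j$ of which are ordinary:

- the number of ordinary common neighbors of $R$ lies between $\frac13p^{|R|}N-\ln^3N$ and $2p^{|R|}N+\ln^3N$;
- the number of planted common neighbors of $R$ is at most $2p^{j}k+\ln^3N$.

These numbers are binomial, and there are $e^{O(\ln^2N)}$ sets $R$. By (4), $G$ is typical with probability $1-e^{-\Omega(\ln^3N)}$. We assume from now on that it is.

Any set containing $\lfloor2\log_{1/p}N\rfloor$ ordinary vertices then has at most $3\ln^3N$ common neighbors. Consequently, for $J\le2\log_{1/p}N$,
$$\text{a clique with at least }J\text{ ordinary vertices has size at most }2p^Jk+O(\ln^3N). \tag{8}$$

**Switches ON before $t_f$.** Since $\beta\ge1$, (1) gives two bounds on the weights. A switch ON has weight at most $e^\lambda|S|/N$. A switch OFF of a unit $u$ has weight at least $2^{-\beta}y(u)$.

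Consider a regular run with $a=O(\bar b)$ on $[0,t_f]$. In this period, every unit that has switched ON, or is eligible to do so, is a common neighbor of $B$. There are at most $3\ln^3N$ of these. So $|S|=O(\bar b+\ln^3N)$, while $W=\Omega(\bar b)$ by Lemma 3. The total rate of switches ON is therefore $O(\ln^6N/N)$.

Comparison with a Poisson process gives, for every integer $J\ge1$,
$$\Pr[\text{such a run occurs and makes at least }J\text{ switches ON before }t_f]\le\big(N^{-1+o(1)}\big)^J. \tag{9}$$
At time $t_f$, such a run has a state of size $O(\ln^3N)$.

**Switches ON after $t_f$.** Put $\theta=\frac34$ for the power family and $\theta=1-\frac\alpha2$ for the other. Let $s=\lfloor\theta\log_{1/p}N\rfloor$. Say that a run has **settled** once its state is a clique with more than $s$ vertices. No unit switches OFF after that. A run cannot end before it settles, because every set of at most $s$ vertices has a common neighbor.

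**Lemma 7** *Let $G$ be typical. Suppose the state has at most $\ln^4N$ units, of which at most $h\le s/4$ are planted. The probability that the next switch ON occurs before the run settles, and is of a planted unit, is at most*
$$8p^{-h}k/N+N^{-(1-\theta)/2}.$$

Proof: Until the next switch ON, the state only shrinks.

From a state $S$ with $|S|\le s$, at least $\frac14p^{|S|}N$ ordinary units can switch ON, and at most $2p^{|S|-h}k+\ln^3N$ planted ones can. They all have the same weight. Given a switch ON from such a state, it is therefore planted with probability at most
$$8p^{-h}k/N+4N^{\theta-1}\ln^3N.$$

A state with $|S|>s$ contains at least $3s/4$ ordinary units, so it has $O(N^{7/16})$ common neighbors. If it is not a clique, the switches OFF have total weight at least $2^{-\beta}$. A switch ON then has probability at most $N^{-9/16+o(1)}$. At most $\ln^4N$ such states are visited before the next switch ON. Adding the two contributions proves the lemma. $\Box$

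**Proof of Theorem 1(b).** By (9), whp no unit switches ON before $t_f$.

*Stretched exponential family.* By Lemma 6(a), whp the state at $t_f$ has no planted unit. Apply Lemma 7 with $h=0$ to the next $s+1$ switches ON, stopping if the run settles. Since $k/N=O(N^{-\alpha})$, whp none of them is planted.

Whether the run settles first or all $s+1$ switches occur, the output has more than $s$ ordinary vertices. Since $\theta>1-\alpha$, we have $p^sk=o(1)$. By (8), the output has size $O(\ln^3N)$.

*Power family.* By Lemma 6(b) and Markov's inequality, whp the state at $t_f$ has at most $h=\lfloor(\ln\ln N)^{3/4}\rfloor$ planted units. For this $h$, the bound in Lemma 7 is $(\ln N)^{-1+o(1)}$.

Let $J=\lfloor\sqrt{\ln N}\rfloor$. Whp none of the next $J$ switches ON is planted, where again we stop if the run settles. The output then has at least $\min(J,s-h)=J$ ordinary vertices. By (8), its size is $o(k)$. $\Box$

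### 4.3 Many Runs

**Proof of Theorem 2.** Put
$$L=\ln(N/k),\qquad J=\Big\lfloor\frac{L}{20\ln(1/p)}\Big\rfloor .$$
Then $J\to\infty$. Since $L\le\frac12\ln N$, we also have $4J\le s/4$. Apply Section 4.2 with $\epsilon=\frac12$, and define regular runs with $\gamma+1$ in place of $\gamma$.

By Lemma 6(b) and (9), the state at $t_f$ has size $O(\ln^3N)$ and fewer than $2J$ planted units, except with probability
$$O(N^{-\gamma-1})+\big(e^{-L}\ln^2N\big)^J+\big(N^{-1+o(1)}\big)^J=O(N^{-\gamma-1})+e^{-\Omega(L^2)} .$$

Start from such a state, and suppose that the output has fewer than $J$ ordinary vertices. Until $2J$ further switches ON have been made, any clique state has fewer than $5J\le s$ units. So these $2J$ switches all occur, and they occur before the run settles. At least $J$ of them must be planted.

By Lemma 7 with $h=4J$, each of them is planted with conditional probability at most
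$$8e^{-4L/5}+N^{-1/8}\le e^{-L/5}.$$
The event therefore has probability at most $\binom{2J}{J}e^{-JL/5}=e^{-\Omega(L^2)}$.

Since $L^2/\ln N\to\infty$, a single run has at least $J$ ordinary vertices in its output with probability $1-O(N^{-\gamma-1})$. A union bound over the $N^\gamma$ runs, together with (8), completes the proof. $\Box$

### 4.4 Steeper Selection Functions

At $k$ of order $\sqrt N$, the error in Lemma 3 exceeds the lead of the planted units. As in [4, 5], we show instead that most planted units keep their lead. Lemma 2 gives this directly.

**Proof of Theorem 3.** Put $\Delta=qk/4$. Whp every ordinary vertex has at least $0.9qk$ non-neighbors in $P$.

Stop the run when $b=0$ or when at least $\Delta$ planted units have switched OFF. Until then, every ordinary vertex has at least $0.65qk$ non-neighbors in $A$. If the run is stopped by $b=0$, it goes on to recover $P$, as in Section 4.1. So it suffices to bound the probability that a given planted unit $i$ switches OFF by the time the run is stopped.

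Call $i$ **bad** if at some step $i\in A$, $b\ge1$, and at least half of the units $j\in B$ satisfy $y_B(i)\ge y_B(j)+\Delta$. If this happens with $M/2<b\le M$, then for more than $M/4$ ordinary vertices $j$ the exceptional event of Lemma 2 occurs, with $z=qk/5$. Apply Markov's inequality and sum over $M=N2^{-l}$. This gives
$$\Pr[i\text{ is bad}]\le\sum_{l\ge0}8\cdot2^{l}\exp\!\big(-q^2K^22^{l}/50\big)=:\epsilon_1(K).$$

Now suppose that the run has not stopped, and that $i\in A$ is eligible and not yet bad. By (1) and (2), $\frac12\le g(i)\le b$, and at least half of the units $j\in B$ have $g(j)\ge g(i)+\Delta$. The hypothesis on $\delta$ gives
$$\kappa_i\le2\exp\!\big(-\lambda_0\Delta/\sqrt{b+\Delta}\,\big).$$
The expected time spent at a given value of $b$ is at most $1/b$. So the probability that $i$ switches OFF in these circumstances is at most
$$\sum_{b=1}^N\frac2b\exp\!\Big(-\frac{\lambda_0\Delta}{\sqrt{b+\Delta}}\Big)\le 2(1+\ln N)\,e^{-\lambda_0\sqrt{\Delta/2}}+\sum_{l\ge0}4\exp\!\big(-\lambda_0qK2^{l/2}/6\big).$$
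Here we separated the terms with $b\le\Delta$ and grouped the others dyadically. The first term on the right is $o(1)$. Call the second $\epsilon_2(K)$.

By Markov's inequality, the run is stopped by $\Delta$ planted switches OFF with probability at most $4(\epsilon_1+\epsilon_2)/q+o(1)$. Both $\epsilon_1$ and $\epsilon_2$ tend to $0$ as $K\to\infty$. $\Box$

## 5 Conclusion

On planted graphs of fixed density, the selection function decides what SSD can find from the all-ON state. The linear rule needs a clique of size $N/\ln N$, far above the size at which sorting by degree succeeds. A fixed power $y^\beta$ improves this only by the factor $\beta$, and polynomially many restarts improve it at most by a factor $e^{O(\sqrt{\ln N})}$ in the range $k\ge\sqrt N$. Stretched exponential rules have sharp thresholds of order $N^{1-\alpha}$, and at $\alpha=\frac12$ they reach the order $\sqrt N$ achieved by steepest descent.

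All of these results are asymptotic. We have not proved a lower bound for $\alpha\ge\frac12$. At $\alpha=\frac12$, random fluctuations in the degrees affect the weights as much as the planted clique does, and the exact threshold there remains open.
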